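# Voronoi Collapse: Exact Regret of Voronoi Widening at Saturated and Nonsmooth Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much Voronoi Progressive Widening (VPW) gains over uniform widening when the optimal action saturates an actuator or lies on a kink of the cost. At a nondegenerate optimum with $m$ active constraints in dimension $d$, where $0<m<d$, Voronoi optimistic optimization (VOO) has expected regret $\Theta(n^{-2/(d+m)})$ after $n$ exact evaluations. This is the rate of blind sampling. With one active constraint and exploration probability $\omega$, the ratio of the two expected regrets converges to $\frac{d-1}{d+1}\omega^{-2/(d+1)}$, independently of the objective and the constraint. In that case we also identify the limit law, and show that VOO without exploration fails almost surely, even for a concave quadratic. The results cover both uniform and Gaussian sampling of the best cell.

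## I. Introduction

Online planners for Markov decision processes and their partially observable counterparts (POMDPs) must maximize an action value function $Q$ at each node of a search tree. For continuous actions, progressive widening (PW) [1] adds uniformly sampled candidates. Lim, Tomlin and Sunberg [2] introduced VPW, which obtains its candidates from VOO [3] and so concentrates some of them in the Voronoi cell of the best action found so far.

The guarantees in [2], [3] give an optimization error that decays geometrically in the number of candidates. They assume that, near its maximizer, $Q$ depends only on the distance to that maximizer. Control problems often violate this in a specific way. One input is at its limit, or a fuel cost switches one input off, while the others still need tuning. The value then falls linearly in some directions and quadratically in the rest. We call such an optimum a *ridge optimum*, and ask how much the Voronoi step helps there.

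There are two main contributions. First, we prove that at every ridge optimum it improves the expected regret by at most a constant factor. The best cell shrinks onto the ridge before the search can travel along it. Second, we compute the constant and the full limit law for *simple* ridges, which include a single active constraint and a Euclidean fuel cost. Table I summarizes the results.

**Table I.** Behavior of VOO with exact values.

| Optimum | Expected regret | Without exploration | Source |
|---|---|---|---|
| Locally symmetric, with conditions on the cells and on $\omega$ | Geometric decay | Not covered | [3] |
| Any ridge | $\Theta(n^{-2/(d+m)})$, as for PW | Fails with positive probability | **New** |
| Simple ridge | Exact constant and limit law | Fails almost surely | **New** |

Sections II and III give definitions and earlier work. Section IV defines ridges, Section V states the theorems and outlines their proofs, and Section VI applies them. The Appendix contains the complete proofs.

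## II. Preliminaries

*1) Problem formulation.* Let $A\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $Q:A\to\mathbb R$ be continuous with a unique maximizer, which we place at the origin. Write
$$f=Q(0)-Q,\qquad p(t)=\frac{\operatorname{vol}\{f<t\}}{\operatorname{vol}A}.$$
Distances are Euclidean and balls $B(x,r)$ are open. A linear change of coordinates covers any other inner product metric.

*2) Voronoi sampling.* A sample is a *record* if it strictly improves on all earlier samples. The latest record $x$ is the *incumbent*, and its *cell* is
$$\operatorname{Vor}=\{y\in A:\ |y-x|\le|y-a_i|\text{ for every sample }a_i\}.$$
The first sample $a_1$ is *global*, meaning uniform on $A$. Each later sample is global with probability $\omega\in[0,1)$, independently of the past. Otherwise it is *local*: it is drawn from a density on the cell whose supremum and infimum have ratio at most a fixed $\Gamma$. This includes uniform sampling and the Gaussian rejection sampler of [2, Algorithm 1].

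Let $f_n=\min_{i\le n}f(a_i)$ be the regret, and let $f_n^{\rm PW}$ be the regret when every sample is global. Evaluations are exact throughout. The children of a VPW node then form precisely this sequence, whatever the widening schedule.

## III. Additional Related Work

The closest results are the VOO upper bound of Kim et al. [3] and its use in Voronoi Optimistic Weighted Sparse Sampling (VOWSS) [2]. Later work developed particle belief guarantees [4] and adaptive Voronoi trees for actions [5], and VPW remains in use as an action sampler [6]. Resampling the best Voronoi cells goes back to Sambridge's neighbourhood algorithm [7]. We know of no earlier matching lower bound or limit law for VOO.

Premature convergence is a known phenomenon for evolution strategies. Glasmachers [8] proves that the (1+1) evolution strategy can stall with positive probability, with ridges and constraint edges among the examples. Chotard, Auger and Hansen [9] analyze a linear constraint through a Markov chain. These algorithms have an explicit step size. The step size of VOO is determined by its entire history, and can grow by an arbitrarily large factor when the incumbent changes. Controlling this is the main work below.

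Our ridges are a normal form in the spirit of Lewis's partial smoothness [10]. The limit theory of blind sampling is classical [11]. Our last step uses the limit theorem for self-similar Markov processes of Bertoin and Caballero [12] and a moment formula of Carmona, Petit and Yor, both as presented in [13].

## IV. Ridge Optima

### A. Definition

Let $1\le m\le d-1$ and $k=d-m$. The origin is a **ridge optimum of codimension $m$** if there are $C^1$ coordinates $(u,v)\in\mathbb R^k\times\mathbb R^m$ centered there in which, locally,
$$A=\{v\in\mathcal N\},\qquad f=|u|^2+\varphi(v)+e. \tag{1}$$
The terms are required to satisfy the following conditions.

1. $\mathcal N$ is a closed convex cone with nonempty interior, possibly $\mathbb R^m$.
2. $\varphi$ is Lipschitz and positively homogeneous of degree one on $\mathcal N$, and is positive away from $0$.
3. $e=o(|u|^2+|v|)$, and the Lipschitz constant of $e$ on $A\cap B(0,t)$ tends to zero with $t$.

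The ridge is the set $\{v=0\}$, and $h=\varphi(v)$ is the *height* above it. The ridge is **simple** if, for some $b>0$, every $x\in A$ near $0$ with $h(x)>0$ lies on the boundary of a ball of radius $bh(x)$ contained in $\{y\in A:f(y)<f(x)\}$.

Set $\beta=1/(d+m)$ and $\gamma=(d+m)/2$. Scaling (1) gives $p(t)\sim c_0t^\gamma$ as $t\to0$, for some $c_0>0$.

### B. Active Constraints and Fuel Costs

Suppose that $Q$ is $C^2$ and that $A$ is locally defined by $m$ active $C^2$ constraints $g_i\le0$. Assume the usual nondegeneracy conditions: independent constraint gradients, positive multipliers $\lambda_i$, and a Lagrangian Hessian that is negative definite on the tangent space. Take $v_i=-\lambda_ig_i$ and $\varphi(v)=\sum_i v_i$, and normalize the remaining coordinates so that $f(u,0)=|u|^2+o(|u|^2)$. Then $e$ is $C^1$ with $\nabla e(0)=0$, so this is a ridge optimum. It is simple when $m=1$.

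Next suppose that $0$ is interior and $Q=Q_0-\lambda|v|$, where $v$ is a block of $m$ inputs. Assume that $Q_0$ is $C^2$, that $|\nabla_vQ_0(0)|<\lambda$, and that its Hessian in the other inputs is negative definite. Then (1) holds with $\varphi(v)=\lambda|v|-\langle\nabla_vQ_0(0),v\rangle$. This ridge is simple for every $m$.

To verify simplicity in these cases, note that $|\nabla f(x)|$ is bounded below. Moreover, the Hessian of $f$ is $O(1/h(x))$ on a ball in $A$ around $x$ of radius proportional to $h(x)$. For small $b$, Taylor's theorem shows that the ball of radius $bh(x)$ centered at $x-bh(x)\nabla f(x)/|\nabla f(x)|$ consists of improving points.

## V. Convergence Analysis

### A. Convergence Rates

**Theorem 1 (Regret Exponent).** *At any ridge optimum, and for any $0<\omega<1$,*
$$\mathbb Ef_n=\Theta(n^{-2/(d+m)}),\qquad \mathbb Ef_n^{\rm PW}=\Theta(n^{-2/(d+m)}).$$

The quantity $p(f_n)$ is the fraction of actions better than the incumbent. For PW, $np(f_n^{\rm PW})$ converges to a standard exponential variable. To state the limit for VOO, define
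$$\Phi(q)=1-\prod_{i=0}^m\frac{k+2i}{k+2i+(d+m)q},\qquad \mu=\sum_{i=0}^m\frac{d+m}{k+2i}.$$

**Theorem 2 (Limit Law).** *At a simple ridge optimum, and for any $0<\omega<1$, the variable $\omega np(f_n)$ converges in distribution, with all positive moments, to the law determined by*
$$\mathbb EW^j=\frac{(j-1)!}{\mu\,\Phi(1)\cdots\Phi(j-1)},\qquad j=1,2,\dots \tag{2}$$
*For $m=1$, $W$ has the law of $\mathcal E\,\mathcal U^{(d+1)/(d-1)}$, where $\mathcal E$ is standard exponential and $\mathcal U$ is an independent uniform variable on $[0,1]$. In that case,*
$$\lim_{n\to\infty}\frac{\mathbb Ef_n}{\mathbb Ef_n^{\rm PW}}=\frac{d-1}{d+1}\,\omega^{-2/(d+1)}. \tag{3}$$

**Theorem 3 (Failure without Exploration).** *Let $\omega=0$. At any ridge optimum, $\lim_nf_n>0$ with positive probability. At a simple ridge optimum, this holds almost surely.*

### B. Intermediate Results

Starting at a stopping time with incumbent $y_0$, let $y_1,y_2,\dots$ be the local records that precede the next global record. We call this finite or infinite sequence a *run*, and write
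$$s_j=|y_j-y_{j-1}|,\qquad h_j=h(y_j),\qquad \ell=\sum_j s_j.$$
The incumbent's *clearance* is its distance to the nearest other sample, or infinity if there is none. Probabilities concerning a run are conditional on the history at its start.

**Lemma 1 (Collapse).** *There are $\alpha\in(0,1/5]$, constants $\kappa,C>0$, and a sublevel set $U=\{f<\delta_0\}$ with $\delta_0>0$, such that every run with $y_0\in U$ has the following properties.*

*(a) If initially every point of $A$ is within $D$ of a sample, then $\mathbb P(\ell>R)\le C((D+h_0)/R)^\alpha$ for all $R>0$.*

*(b) Let $0<\rho\le\operatorname{diam}A$. If initially the clearance is at least $\rho$, $h_0\le\kappa\rho$, and the improving part of the cell has volume at most $\kappa\rho^d$, then $\mathbb P(\ell\le\rho/2)\ge1/2$.*

*(c) Almost surely, $\sum_js_j\max(s_j,h_{j-1})^{\alpha-1}<\infty$.*

**Lemma 2 (Runs Miss the Optimum).** *At a simple ridge optimum, a run started in $U$ converges to $0$ with probability zero.*

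The theorems follow from a separation of scales. After $n$ samples, exploration has reduced all cells to size about $n^{-1/d}$. A new global record has height about $n^{-2/(d+m)}$, which is smaller still. By Lemma 1, the subsequent run travels only about $n^{-1/d}$. The optimum, however, is about $n^{-1/(d+m)}$ away along the ridge, which is much farther.

The run therefore leaves the term $|u|^2$ essentially unchanged. On a simple ridge it quickly removes the term $\varphi(v)$. Asymptotically, VOO is blind sampling in which each record is projected onto the ridge.

## VI. Examples

The numbers in this section are evaluations of the formulas above.

### A. Linear-Quadratic-Gaussian Control

In the two-step control problem of [2], the optimal action value at the first step is a constant minus $2.5\,|a-(6,-6)|^2$. Restrict the first action to $[-5,5]\times[-10,10]$. The optimum moves to $(5,-6)$, a simple ridge optimum with $c_0=\sqrt{0.4}/750$. With exact values and the setting $\omega=0.8$ of [2],
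$$\mathbb Ef_n^{\rm PW}\approx101\,n^{-2/3},\qquad \mathbb Ef_n\approx39\,n^{-2/3}$$
for large $n$. Thus PW matches VOO by using about $4.2$ times as many actions.

Table II evaluates (3) in other dimensions. VOO is asymptotically worse than PW when $\omega<(\frac{d-1}{d+1})^{(d+1)/2}$, a threshold that tends to $1/e$.

**Table II.** One active constraint.

| $d$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Limiting regret ratio at $\omega=0.8$ | 0.387 | 0.559 | 0.718 | 0.852 |
| Break-even $\omega$ | 0.192 | 0.250 | 0.296 | 0.332 |

### B. Action Width of VOWSS

Consider a POMDP with horizon one and reward $Q(a)$ in every state. VOWSS evaluates each action exactly, so its value error at action width $C_a$ is $f_{C_a}$. At a ridge optimum, expected error $\epsilon$ therefore requires $C_a=\Omega(\epsilon^{-(d+m)/2})$, regardless of the number of particles. The logarithmic action width in [2] does not extend to these problems.

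## VII. Conclusion

At a ridge optimum, Voronoi widening has the same regret exponent as uniform widening. At a simple ridge, its asymptotic advantage depends only on $d$, $m$ and $\omega$. Tuning a fixed inner product metric or a fixed Gaussian covariance cannot change it.

Several questions remain. With two or more active constraints we obtain the exponent but not the constant, since a run may stall on an intermediate face. We do not treat vertex optima ($m=d$), noisy values, or a cap on the number of rejections. The results are asymptotic, and are compatible with the gains at finite budgets reported in [2].

## Appendix: Mathematical Proofs

### A. Conventions and Basic Estimates

Positive constants $c,C$ may change between occurrences. They may depend on $A,Q,\Gamma,\omega$ and on parameters already fixed, but never on the sample history. Almost surely no sample lies on the ridge.

Convexity gives $\operatorname{vol}(A\cap B(x,r))\ge cr^d$ for $x\in A$ and $r\le\operatorname{diam}A$. If the incumbent $x$ has clearance at least $r$, its cell contains $A\cap B(x,r/2)$. A local sample $y$ is at distance at least $|y-x|$ from every earlier sample. In particular, $y_j$ initially has clearance $s_j$ for $j\ge1$.

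The density bounds give, for $E\subset\mathbb R^d$ and $F\subset\operatorname{Vor}$ of positive volume,
$$\mathbb P(\text{next sample}\in E)\le\frac{\Gamma^2}{1-\omega}\frac{\operatorname{vol}E}{\operatorname{vol}F}\,\mathbb P(\text{next sample is local and in }F). \tag{4}$$

For any sufficiently small $\varepsilon>0$, we can choose $U$ so that $h\le2f$ on $U$ and, for $x,y\in U$,
$$|f(y)-f(x)-h(y)+h(x)|\le\varepsilon|y-x|, \tag{5}$$
$$\operatorname{vol}\{z\in U:|z-x|\le r,\ h(z)\le t\}\le Cr^kt^m, \tag{6}$$
$$\operatorname{vol}\{z\in A\cap B(x,t):f(z)<f(x),\ h(z)\le h(x)-ct\}\ge ct^d\quad(0<t\le h(x)). \tag{7}$$
The constants in (6) and (7) do not depend on $\varepsilon$.

Estimates (5) and (6) follow directly from (1). For (7), move the coordinates $(u,v)$ of $x$ to
$$\bigl(u+u',\ (1-c't/h(x))v+v'\bigr),\qquad v'\in\mathcal N,\quad |u'|,|v'|\le c''t.$$
Choose $c'$ small and then $c''$ smaller. The height falls by at least $c't/2$, while $f-h$ changes by at most $\varepsilon t$.

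Along a run, (5) gives
$$h_j\le h_{j-1}+\varepsilon s_j. \tag{8}$$

### B. Shrinking a Single Cell

**Lemma 3.** *At a stopping time, let the incumbent $x$ have clearance at least $r$, where $0<r\le\operatorname{diam}A$. Fix $0<\theta\le1/100$ and a measurable set $E$. Let $\sigma$ be the first time, possibly the present, at which the cell lies in $B(x,r/4)$, or the clearance is below $\theta r$, or the incumbent has changed. Then $\sigma<\infty$ almost surely, and*
$$\mathbb P\bigl(\text{a new sample up to time }\sigma\text{ lies in }B(x,\theta r)\cup E\bigr)\le C_0\Bigl(\theta+\frac{\operatorname{vol}E}{(\theta r)^d}\Bigr).$$

*Proof.* Translate so that $x=0$. Before $\sigma$, the cell contains $H=A\cap B(0,\theta r/2)$ and a point $z$ with $|z|=r/4$. By convexity it contains $tz+H/2$ for $t\in[1/4,1/2]$. These sets lie in the shell $S=\{r/32\le|y|\le r/4\}$, and are disjoint for values of $t$ spaced by $2\theta$. Hence
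$$\operatorname{vol}(\operatorname{Vor}\cap S)\ge c\theta^{-1}(\theta r)^d.$$
The new local samples in $S$ are pairwise at least $r/32$ apart, so there are at most $17^d$ of them. Their probability at each draw is bounded below, so $\sigma<\infty$. Finally, apply (4) with $F=\operatorname{Vor}\cap S$ and sum over the draws up to $\sigma$. ∎

Fix $\theta_0\le1/100$ with $C_0\theta_0\le1/100$, and put $K=\theta_0^{-2}$. *Phase $j$* of a run is the period in which $y_j$ is the incumbent. It *builds an $r$-cage* if at some time in that phase the cell lies in $B(y_j,r/4)$ and the clearance is at least $\theta_0r$.

**Lemma 4.** *Once an $r$-cage has been built at $x$, any incumbent $x'$ with $|x'-x|\le r/K$ has its cell inside $B(x',r)$.*

*Proof.* Translate so that $x=0$, and let $z\in A$ have $t=|z|\ge r/2$. The point $rz/(4t)$ was outside the cell when the cage was built. Hence some sample $a$ satisfies $|a|\ge\theta_0r$ and $2\langle z,a\rangle>4t|a|^2/r$. It follows that
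$$|z-a|^2<t^2-\frac{2t}{r}|a|^2\le t^2-\frac{2tr}{K}\le|z-x'|^2.$$
The cell of $x'$ therefore lies in $B(0,r/2)\subset B(x',r)$. ∎

### C. Proof of Lemma 1

Choose $\alpha\in(0,1/5]$ with $K\alpha/(1-\alpha)\le1/10$, and let $\Lambda=10^{1/\alpha}$. We will next choose $M$ large, then $\varepsilon$ small, and finally $U$.

Fix $R>0$. Let $J$ be the minimum of three quantities: an arbitrary finite cap, the number of steps in the run, and the first $j$ with $s_1+\dots+s_j>R$. For $1\le j\le J$, define
$$\bar s_j=\min(s_j,\Lambda R),\qquad w_j=w(\bar s_j,h_{j-1}),\qquad X=\sum_{j=1}^Jw_j,$$
where $w(s,h)=s\max(s,h)^{\alpha-1}$. The function $w$ is increasing and concave in $s$, and nonincreasing in $h$. The variable $X$ is bounded, and $\bar s_j=s_j$ for $j<J$.

Call $j$ *high* if $\bar s_j\ge Mh_{j-1}$, and *low* otherwise. Say that $i$ *precedes a leap* if $1\le i<J$ and $s_{i+1}>\Lambda s_i$. We bound $\mathbb EX$ by a fraction of itself plus initial terms.

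**Step 1: Leaps.** By (8), $h_i\le2\max(s_i,h_{i-1})$. If $i$ precedes a leap, then $\bar s_{i+1}\ge\Lambda s_i$, so
$$w_{i+1}\ge w(\Lambda s_i,h_i)\ge\Lambda^\alpha w_i.$$
Indices preceding leaps thus have total weight at most $X/10$.

**Step 2: Low indices.** Put $\delta_j=(h_{j-1}^\alpha-h_j^\alpha)_+$. For $j<J$, the increase of $h^\alpha$ at step $j$ is at most
$$\min\{(\varepsilon s_j)^\alpha,\ \varepsilon s_jh_{j-1}^{\alpha-1}\}\le\varepsilon^\alpha w_j.$$
Telescoping gives, when $J\ge1$,
$$\max\Bigl\{\sum_{j\le J}\delta_j,\ h_{J-1}^\alpha\Bigr\}\le h_0^\alpha+\varepsilon^\alpha X. \tag{9}$$
If $J$ is low, then $w_J\le M^\alpha h_{J-1}^\alpha$. If $i<J$ is low and $h_i\le h_{i-1}/2$, then $w_i\le C\delta_i$.

For the other low indices, condition on the start of phase $i$, at which neither the cap nor the length limit has been triggered. Put $t=s_i/(2M)\le\min(h_i,s_i/2)$, and let $F$ be the set in (7) at $y_i$. Let $E$ be the closed ball of radius $\Lambda s_i$ about $y_i$.

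The set $F$ stays in the cell until a sample lands in $E$ or the phase ends. Summing (4) up to that time gives
$$\mathbb P(i<J,\ y_{i+1}\in F)\ge c\,\mathbb P(i<J,\ i\text{ does not precede a leap}).$$
On the event on the left, $\delta_{i+1}\ge c\,t\,h_i^{\alpha-1}\ge cw_i$. By (9), the low indices not preceding leaps therefore have expected total weight at most
$$C_1(h_0^\alpha+\varepsilon^\alpha\mathbb EX), \tag{10}$$
where $C_1$ does not depend on $\varepsilon$.

**Step 3: Counting high indices.** Let $N(r)$ count the high $j\le J$ with $\bar s_j>r$. The total weight of the high indices is $\int_0^{\Lambda R}N(r)\,d(r^\alpha)$.

For an index $j$ counted by $N(r)$, let $i$ be the preceding counted index, or $0$ if there is none. Suppose that $h_i\le r/2$ and that phase $i$ builds an $r$-cage. Follow the run from $y_i$ up to and including the step at which its length first exceeds $r/K$. By Lemma 4, all these steps are shorter than $r$, so they precede $j$. By (8), they start at heights at most $r$. Therefore
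$$1\le\sum_{i<l<j}\frac{Ks_l}{r}\mathbf 1\{\max(s_l,h_{l-1})\le r\}.$$
For fixed $r$, the intervals $(i,j)$ are disjoint. Integrating in $r$, all such cases contribute at most
$$\frac{K\alpha}{1-\alpha}\sum_{l<J}w_l\le X/10. \tag{11}$$

In every other case we charge $j$ to $i$. Each $i$ is charged at most once for each $r$. Define
$$q(r)=\mathbb P(\text{the run has a step longer than }r\text{, and phase }0\text{ builds no }r\text{-cage}),$$
and let $I_R=\int_0^{\Lambda R}q(r)\,d(r^\alpha)$. The expected charge to $0$ is at most $I_R+(2h_0)^\alpha$.

**Step 4: Charges to high indices.** A high index $i<J$ is charged only at scales $r<s_i$, so its total charge is at most $w_i$. We use this bound if $i$ precedes a leap.

Otherwise, the scales $r<s_i/\Lambda$ contribute at most $w_i/10$. For large $M$ and small $\varepsilon$,
$$2h_i\le2(M^{-1}+\varepsilon)s_i\le s_i/\Lambda.$$
A charge at a scale $r\in[s_i/\Lambda,s_i)$ thus requires that phase $i$ builds no $r$-cage and ends with a sample in
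$$E=\{y\in A:f(y)<f(y_i),\ |y-y_i|\le\Lambda s_i\}.$$
This implies the event in Lemma 3 with $\theta=\theta_0$. By (5) and (6),
$$\operatorname{vol}E\le C\Lambda^k(M^{-1}+\varepsilon+\varepsilon\Lambda)^ms_i^d.$$
For large $M$ and small $\varepsilon$, its conditional probability at the start of phase $i$ is therefore at most $1/50$. The expected total charge to high indices not preceding leaps is at most $(1/10+1/50)\mathbb EX$.

**Step 5: Combining the bounds.** Fix $M$ as in Step 4, and decrease $\varepsilon$ so that $C_1\varepsilon^\alpha\le1/10$. The coefficients of $\mathbb EX$ in Steps 1–4 sum to less than $1/2$. Hence
$$\mathbb EX\le2I_R+Ch_0^\alpha. \tag{12}$$
Suppose $h_0\le R$, so that $h_{j-1}\le2R$ for $j\le J$. If $s_1+\dots+s_J>R$, subadditivity gives $X\ge w(R,2R)\ge R^\alpha/2$. Removing the cap, we obtain
$$\mathbb P(\ell>R)\le4R^{-\alpha}I_R+C(h_0/R)^\alpha. \tag{13}$$
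With $C\ge1$, this also holds when $h_0>R$.

In (a), every step is at most $D$, so $I_R\le D^\alpha$. Taking $D=\operatorname{diam}A$ shows that $\ell<\infty$ almost surely. Applying (12) on the events $\{\ell\le R\}$ then proves (c).

For (b), take $R=\rho/\Lambda$, and apply Lemma 3 with $E$ the improving part of the initial cell. For $r\le\rho$,
$$q(r)\le\min\{1,\ 1/100+C\kappa(\rho/r)^d\}.$$
As $\kappa\to0$, the right side of (13) is at most $4\Lambda^\alpha/100+o(1)=0.4+o(1)$, uniformly in $\rho$. This proves (b). ∎

### D. Proof of Lemma 2

Let $\mathcal H$ be the event that the run is infinite and converges to $0$. Call a local record $x$, reached by a step of length $s$,

- *ripe* if $\min(s,|x|)\ge M_1f(x)$;
- *wide* if $f(x)+|x|^{3/2}\le M_2s$.

The constant $M_1$ is fixed in Step 1 and $M_2$ in Step 2.

**Step 1: At a ripe record, $\mathcal H$ has conditional probability at most $3/4$.** Put $r=\min(s,|x|)$, $\lambda=r/f(x)$ and $\theta=\lambda^{-1/(d+1)}$. By (6), the set
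$$E=\{y\in A:f(y)<f(x),\ \min(|y-x|,|y|)<2r\}$$
has volume at most $Cr^d/\lambda=C\theta(\theta r)^d$. By Lemma 3, outside an event of probability $C\theta$, one of the following holds at time $\sigma$.

1. A global record has ended the run.
2. A new ripe record has appeared, with $r$ and $\lambda$ at least doubled.
3. The incumbent is still $x$, its clearance is at least $\rho=\theta r$, and its cell lies in $B(x,r/4)$.

In the third case, the improving part of the cell lies in $E$ and so has volume at most $C\theta\rho^d$. Also $h(x)\le2\theta^d\rho$. For large $M_1$, Lemma 1(b) applies. Since $\rho/2<|x|$, the conditional probability of $\mathcal H$ is then at most $1/2$.

In the second case we repeat the argument. This happens finitely often because $r$ is bounded. The exceptional probabilities sum to at most $C\sum_{i\ge0}(2^iM_1)^{-1/(d+1)}$, which is at most $1/4$ for large $M_1$.

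**Step 2: Almost surely on $\mathcal H$, infinitely many records are wide.** First suppose that $h_j<|y_j|^{3/2}$ for all large $j$. Then $s_j\ge|y_{j-1}|^{5/4}$ infinitely often. Otherwise Lemma 1(c) and $\alpha\le1/5$ would give $\sum_js_j/|y_{j-1}|<\infty$, and the inequality
$$|y_j|\ge|y_{j-1}|\bigl(1-s_j/|y_{j-1}|\bigr)$$
would prevent convergence to $0$. At these indices $|y_j|\le2s_j^{4/5}$, so $f(y_j)+|y_j|^{3/2}=O(s_j^{6/5})$. The corresponding records are eventually wide.

Now consider an incumbent $x$ near $0$ with $h(x)\ge|x|^{3/2}$. Let $B(z,r)$, with $r=bh(x)$, be the ball given by simplicity. It contains no sample, so $z\in\operatorname{Vor}$. The set
$$\tfrac12z+\tfrac12\bigl(\operatorname{Vor}\cap B(x,r/4)\bigr)$$
lies in the cell and in $B(z,r)$, and its distance from $x$ exceeds $r/4$. Its volume is $2^{-d}$ times that of $\operatorname{Vor}\cap B(x,r/4)$.

By (4), the probability of a local record with step at least $r/4$ is at least a constant times the probability of any local record. Such a record $y$ is wide for a suitable $M_2$, because $f(y)\le Ch(x)\le Cs$ and $|y|\le|x|+s\le Cs^{2/3}$. If $h_j\ge|y_j|^{3/2}$ infinitely often, the conditional Borel–Cantelli lemma therefore gives infinitely many wide records.

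**Step 3: At a wide record near $0$, $\mathcal H$ has conditional probability at most $1-c$.** By Step 1, we may assume that the record $x$ is not ripe. Then either $|x|<M_1f(x)$ or $|x|^{3/2}<M_1M_2f(x)$. Writing $h=h(x)$, we have $|x|^2=o(h)$ and $f(x)=(1+o(1))h$, uniformly as $x\to0$.

Choose $z$ on the ridge with $|u(z)-u(x)|=h$ and $|u(z)|=|u(x)|+h$. Then $ch\le|z-x|\le Ch$ and $|z|\ge ch$. On the segment $x_t=x+t(z-x)$, which lies in $A$, equation (1) gives
$$f(x_t)=(1-t)h+o(h),\qquad 0\le t\le1.$$
Every earlier sample $a\ne x$ satisfies $|a-x|\ge s\ge ch$ and $f(a)\ge f(x)$. Since $f$ is Lipschitz near $0$,
$$|a-x_t|\ge\max\{c-Ct,\ ct-o(1)\}\,h\ge c_2h$$
for a constant $c_2>0$.

Fix an integer $N_0$ such that $\Delta=|z-x|/N_0\le c_2h/4$. For a small constant $\zeta$ and a large constant $C_2$, let
$$F_i=A\cap B(x_{i/N_0},\zeta h),\qquad \Omega=B(x,C_2h)\cup B(0,C_2h).$$
We prescribe successive local samples $z_i\in F_i$, starting from $z_0=x$. Suppose that the new samples in $\Omega$ so far are exactly $z_1,\dots,z_{i-1}$, and that no other new record has occurred.

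A point of $F_i$ is within $\Delta+2\zeta h$ of $z_{i-1}$ and at least $2\Delta-2\zeta h$ from every other sample. For small $\zeta$, the set $F_i$ therefore lies in the cell of $z_{i-1}$. By the formula for $f(x_t)$, it consists of improving points.

Wait for the next sample that is a record or lies in $\Omega$. By (4), the probability that it lies in $\Omega$ is at most $C$ times the probability that it is local and lies in $F_i$. So with probability at least $c$, it is the prescribed sample, or a record outside $\Omega$, or it never arrives.

For large $C_2$, a local record outside $\Omega$ is ripe. A global record or an infinite wait excludes $\mathcal H$. Finally, $z_{N_0}$ is ripe for small $\zeta$, since its regret is at most $(C\zeta+o(1))h$, while its step and its norm are at least $ch$. With probability at least $c^{N_0}$ we thus reach a ripe record or exclude $\mathcal H$. Step 1 proves the claim.

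By Lévy's zero–one law, the conditional probability of $\mathcal H$ tends to one almost surely on $\mathcal H$. Steps 2 and 3 force $\mathbb P(\mathcal H)=0$. ∎

### E. Proof of Theorem 3

If the incumbent never enters $U$, the regret stays at least $\delta_0$. Otherwise, for a simple ridge, apply Lemma 2 at the entrance time.

For a general ridge, with positive probability the first sample $x$ is close to $0$ and satisfies $h(x)\le|x|^2$. Its improving set then has volume $O(|x|^{d+m})$. Lemma 1(b) applies with $\rho=|x|$, so the run stays away from $0$ with probability at least $1/2$. ∎

### F. Proof of Theorem 1

From now on $\omega>0$.

**Step 1: Upper bound.** Global samples alone give $\mathbb P(f_n\ge t)\le(1-\omega p(t))^n$. Hence $f_n\to0$ almost surely, and
$$\mathbb Ef_n^q\le C_qn^{-2\beta q}\qquad(q>0). \tag{14}$$
For PW, $\mathbb P(f_n^{\rm PW}\ge t)=(1-p(t))^n$. Thus $c_0n(f_n^{\rm PW})^\gamma$ converges to $\mathcal E$ with all positive moments.

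By (1), the set $\{y\in U:|u(y)|\le r,\ f(y)<t\}$ has volume at most $Cr^kt^m$. Using (14) and $1-2\beta m=\beta k>0$, we obtain
$$\mathbb P\bigl(\text{some global record }a_i\in U,\ i\le n,\text{ has }|u(a_i)|\le tn^{-\beta}\bigr)\le Ct^kn^{-\beta k}\sum_{i\le n}i^{-2\beta m}\le Ct^k. \tag{15}$$

**Step 2: Runs after global records.** Fix $\xi>0$ with $(\beta+5\xi)d<1$. This implies $5\xi<\beta$. We claim that, almost surely, all but finitely many global records $a_n$ satisfy:

(i) $|u(a_n)|\ge n^{-\beta-\xi}$;

(ii) the run from $a_n$ has length at most $n^{-\beta-2\xi}$.

Let $G_n$ be the event that $f_{n-1}\le(n^{-1}\log^2n)^{2\beta}$ and that every point of $A$ is within $n^{-\beta-3\xi}$ of an earlier sample. The tail bound in Step 1 and a union bound over a net of $A$ give $\sum_n\mathbb P(G_n^c)<\infty$.

On $G_n$, a global record occurs with conditional probability at most $Cn^{-1}\log^2n$. One violating (i) has probability at most
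$$Cn^{-(\beta+\xi)k}(n^{-1}\log^2n)^{2\beta m}\le Cn^{-1-\xi k}\log^2n.$$
Given a global record, Lemma 1(a) bounds the probability of violating (ii) by $Cn^{-\alpha\xi}$. Both resulting series converge, which proves the claim.

By (i), (ii) and (1), throughout such a run
$$f\ge(1-o(1))|u(a_n)|^2. \tag{16}$$

**Step 3: Infinitely many global records.** Let $\mathcal G$ be the event that there are infinitely many global records. We show that $\mathbb P(\mathcal G)>0$.

Condition on the first $N$ samples being global, an event of positive probability. Estimate (15), and the estimates of Step 2 for $n>N$, hold with the same constants. Hence, with conditional probability tending to one as $N\to\infty$, all later global records satisfy (i) and (ii). By (15) and Lemma 1(a), the same holds for the incumbent at time $N$ and the run started then, with $n=N$.

Each of these runs has regret bounded away from zero. Since $f_n\to0$, each must be ended by another global record. Thus $\mathbb P(\mathcal G)>0$.

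**Step 4: Lower bound.** On $\mathcal G$, apply (16) to the last global record up to time $n$. Together with (15), this gives
$$\limsup_n\mathbb P\bigl(\mathcal G,\ f_n\le\tfrac12t^2n^{-2\beta}\bigr)\le Ct^k. \tag{17}$$
Choosing $t$ with $Ct^k<\mathbb P(\mathcal G)$ gives $\mathbb Ef_n\ge cn^{-2\beta}$. ∎

### G. Proof of Theorem 2

By Lemma 2, applied at every deterministic time, and since $f_n\to0$, we now have $\mathbb P(\mathcal G)=1$. By (14) and (17), the laws of $n^{2\beta}f_n$ are tight in $(0,\infty)$.

**Step 1: Runs remove the height quickly.** Suppose that $G_n$ holds and $a_n$ is a global record. Put $t_n=n^{-2\beta-3\xi}$. While the incumbent $x$ has height above $t_n$, simplicity shows that a farthest point $z$ of its cell satisfies $|z-x|\ge bt_n$.

The set $\frac34z+\frac14\operatorname{Vor}$ occupies a fraction $4^{-d}$ of the cell and has distance at least $|z-x|/2$ from $x$. So each draw has probability at least $c$ of being local and at distance at least $bt_n/2$ from $x$.

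These samples are pairwise at least $bt_n/2$ apart. By $G_n$, they lie within $Cn^{-\beta}\log n$ of the origin. There are thus at most $Cn^{(\beta+4\xi)d}$ of them, and the expected time until the run ends or reaches height at most $t_n$ is $O(n^{(\beta+4\xi)d})$.

That time exceeds $n^{(\beta+5\xi)d}=o(n)$ with probability $O(n^{-\xi d})$. This is summable after multiplication by $n^{-1}\log^2n$. Since $t_n=o(|u(a_n)|^2)$ by (i), property (ii), equation (16) and monotonicity give, almost surely,
$$f=(1+o(1))|u(a_n)|^2\quad\text{from time }n+n^{(\beta+5\xi)d}\text{ until the next global record.} \tag{18}$$

**Step 2: The limiting process.** Fix $\delta\in(0,1)$ and put $n_0=\lfloor\delta n\rfloor$. The global samples after time $n_0$ are independent of the history up to $n_0$. For those in $U$, the points
$$\bigl(i/n,\ n^\beta u(a_i),\ n^{2\beta}v(a_i)\bigr),\qquad n_0<i\le n,$$
converge to a homogeneous Poisson process $\Pi$ on $(\delta,1]\times\mathbb R^k\times\mathcal N$. In $\Pi$, points with $|u|^2+\varphi(v)<z$ arrive at rate $\omega c_0z^\gamma$.

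Given any subsequence, pass to a further one along which $n^{2\beta}f_{n_0}$ converges in law to some $Z_\delta\in(0,\infty)$, independent of $\Pi$. Define $Z$ on $[\delta,1]$ by the following rule. At a point $(t,u,v)$ of $\Pi$ with $|u|^2+\varphi(v)<Z_{t-}$, set $Z_t=|u|^2$. Otherwise keep $Z$ constant.

We claim that $n^{2\beta}f_n$ converges in law to $Z_1$ along this subsequence. By (14), a global record at time $i$ has probability $O(1/i)$. With probability tending to one, the delay in (18) for the last global record up to $n_0$ has therefore elapsed by time $n_0$. The regret then remains $(1+o(1))f_{n_0}$ until the next global record.

Only finitely many points of $\Pi$ satisfy $|u|^2+\varphi(v)\le Z_\delta+1$. Almost surely their times are distinct and less than $1$, and none of the comparisons defining $Z$ is a tie. These comparisons are unaffected by the $o(n)$ delays and the factors $1+o(1)$ in (1) and (18). Induction over the finitely many points proves the claim.

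**Step 3: Identifying the limit.** For a uniform point of $\{|u|^2+\varphi(v)<z\}$, the ratio $\Xi=|u|^2/z$ has density proportional to $t^{k/2-1}(1-t)^m$ on $(0,1)$. Thus $Y=\omega c_0Z^\gamma$ jumps at rate $Y$ from $Y$ to $Y\Xi^\gamma$.

Let $S$ be the compound Poisson process of rate one with jumps $-\gamma\log\Xi$. The beta integral shows that its Laplace exponent is $1-\mathbb E\Xi^{\gamma q}=\Phi(q)$, and that $\mathbb ES_1=\Phi'(0)=\mu$. The process $1/Y$ is the self-similar Markov process of index one associated with $S$ by Lamperti's transformation.

We use the following facts [13, Theorems 6 and 2]. Let $S$ be a non-arithmetic subordinator with finite positive mean $\mu$ and Laplace exponent $\Phi$. Put $I=\int_0^\infty\exp(-S_t)\,dt$, and let $1/Y$ be its Lamperti process of index one, started at any positive value. Then $tY_t$ converges in law to a variable $W$ as $t\to\infty$, where
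$$\mathbb Eg(W)=\frac1\mu\mathbb E\bigl[I^{-1}g(I)\bigr],\qquad \mathbb EI^j=\frac{j!}{\Phi(1)\cdots\Phi(j)}$$
for measurable $g\ge0$ and integers $j\ge1$. These formulas give (2). The moments grow at most like $C^jj!$, so they determine the law.

By tightness of $n^{2\beta}f_n$, the possible laws of $\delta Y_\delta$ are tight in $(0,\infty)$, uniformly in $\delta$. Hence $Y_\delta\to\infty$ in probability as $\delta\to0$. Given $Y_\delta=y$, the variable $Y_1$ has the law of $y\tilde Y_{(1-\delta)y}$, where $\tilde Y$ is the same Markov process started from $1$ at time $0$. Therefore $Y_1$ converges in law to $W$ as $\delta\to0$.

Every subsequential limit of $\omega c_0nf_n^\gamma$ is the law of such a $Y_1$ for each $\delta$, and so must be the law of $W$. Since $p(t)\sim c_0t^\gamma$, the same holds for $\omega np(f_n)$. Estimate (14) gives convergence of all positive moments.

**Step 4: Codimension one.** For $m=1$, put $\nu=(d+1)/(d-1)$. Then
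$$\mu=1+\nu,\qquad \Phi(q)=\frac{q(1+\nu+\nu q)}{(1+q)(1+\nu q)}.$$
The product in (2) telescopes to $j!/(1+\nu j)$, which is the $j$th moment of $\mathcal E\,\mathcal U^\nu$. Comparing moments of order $1/\gamma=2/(d+1)$ with those of PW gives
$$\frac{\mathbb Ef_n}{\mathbb Ef_n^{\rm PW}}\longrightarrow\omega^{-1/\gamma}\,\mathbb E\,\mathcal U^{2/(d-1)}=\frac{d-1}{d+1}\,\omega^{-2/(d+1)}.\qquad∎$$
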